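# THE MINIMAX DEFICIENCY OF THE SAMPLE MEAN IN LOG-CONCAVE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction

In 1951 Hodges and Lehmann [1] obtained exact minimax estimates by reading the Cramér-Rao inequality as a differential inequality for the bias. With squared error measured in units of the variance, they found the sample mean to be minimax for the normal, Poisson and binomial laws, but not for the chi-square law. From $n$ squared normal observations, the minimax estimate attains the risk for which the sample mean needs $n+2$. This raises two questions. Which families behave like the chi-square? And how many observations can the sample mean waste, especially when there are many parameters?

Exact answers are known in particular cases. Girshick and Savage [2] proved the sample mean minimax in one-parameter exponential families whose natural parameter ranges over the whole line. Olkin and Sobel [3] treated the multinomial law by joining the method of [1] to the divergence theorem. Families with a suitable transitive group yield to invariance [4]. The general theory, of first order [5] or second order [6], is asymptotic and keeps the number of parameters fixed.

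In the present paper both questions are answered, in every dimension and for every sample size, for natural exponential families with log-concave densities on $\mathbb R^d$. Let $\theta$ be the mean of one observation, $D$ its range and $V=V(\theta)$ the covariance matrix. Throughout, the loss is

$$(1.1)\qquad |\delta-\theta|_\theta^2=(\delta-\theta)'V(\theta)^{-1}(\delta-\theta).$$

The sample mean $\bar X$, which is the maximum likelihood estimate, has constant risk $d/n$. We write the minimax risk as $d/(n+\Delta_n)$ and, borrowing a term from [7], call $\Delta_n$ the *deficiency* of $\bar X$. It will be compared with

$$(1.2)\qquad \lambda=\frac4d\,\inf_u\ \frac{\int_D\nabla u'\,V\,\nabla u\,d\theta}{\int_Du^2\,d\theta},$$

where $u\not\equiv0$ ranges over the smooth (equivalently, Lipschitz) functions with compact support in $D$.

In section 2 we prove that every log-concave family satisfies

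$$(1.3)\qquad 0\le\Delta_n\le\lambda\le\frac{2d}{d+1}.$$

Thus, however large $d$ is in comparison with $n$, no estimate saves as much as two observations in maximum risk. The bound $2d/(d+1)$ is attained for every $d$ and $n$.

In section 3 we show that in log-concave families $\Delta_n\ge\lambda-C/n$, with $C$ depending only on $d$, and that for each single $n$ the sample mean is minimax if and only if $\lambda=0$. This criterion can be stated directly in terms of the density. It also shows that the method of [1] is complete for this question: if the differential inequality leaves room for a uniform improvement on $\bar X$, then some estimate gives one. The criterion is an analogue for minimaxity of Brown's recurrence criterion for admissibility in the normal problem [8]. Admissibility itself is not treated here.

In section 4 the results are extended to all sequential procedures whose expected sample size never exceeds $n$.

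## 2. Lower bounds for samples of fixed size

Let $X_1,X_2,\dots$ be independent with common law

$$dP_\theta(x)=e^{\eta\cdot x-\Lambda(\eta)}\,d\nu(x),\qquad\eta\in H=\{\Lambda<\infty\}.$$

The family is *regular* if $H$ is nonempty and open and $\nu$ is not carried by a hyperplane. Then $\theta=\nabla\Lambda(\eta)$ maps $H$ diffeomorphically onto the interior $D$ of the convex support of $\nu$, with Jacobian matrix $V$; see [9, chapter 3]. We pass freely between $\eta$ and $\theta$, and put $S_n=X_1+\dots+X_n$.

The family is *log-concave* if $H$ is nonempty and $d\nu=f\,dx$ with $f$ log-concave. Such a family is regular, since an integrable log-concave function has exponentially small tails.

We shall use the Kullback-Leibler number

$$K(\theta_0,\theta)=\Lambda(\eta)-\Lambda(\eta_0)-\theta_0\cdot(\eta-\eta_0).$$

Its gradient in $\theta$ is $V^{-1}(\theta-\theta_0)$. As a function of $\eta\in\mathbb R^d$ it is convex and lower semicontinuous, with a unique minimum. The sets $\{\theta:K(\theta_0,\theta)\le t\}$ are therefore compact in $D$.

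The first theorem is a form of the van Trees inequality [10], [11]. We give the proof because section 4 refers to it.

**THEOREM 1.** *In every regular family, $0\le\Delta_n\le\lambda$.*

**PROOF.** The first inequality holds because $\bar X$ has risk $d/n$. Let $u$ be smooth with compact support and $\int u^2d\theta=1$. Give $\theta$ the prior density $\pi=u^2$ and put

$$Z=S_n-n\theta+V\nabla\log\pi(\theta),\qquad\text{so that}\qquad E|Z|_\theta^2=nd+4\int\nabla u'V\nabla u\,d\theta.$$

The posterior density $q$ is proportional to $\pi(\theta)\exp\{\eta\cdot S_n-n\Lambda(\eta)\}$, so $\nabla q=qV^{-1}Z$. For an estimate $\delta$ of finite Bayes risk, integration by parts gives

$$(2.1)\qquad E[(\delta-\theta)'V^{-1}Z\mid\text{data}]=\int(\delta-\theta)\cdot\nabla q\,d\theta=d.$$

By the Schwarz inequality the Bayes risk is at least $d^2/E|Z|_\theta^2$. Now optimize over $u$. ∎

The next lemma adapts Brooks's idea [12] of bounding a spectrum by volume growth.

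**LEMMA 1.** *In a regular family, if $\int_De^{-\alpha K(\theta_0,\theta)}d\theta<\infty$ for some $\theta_0$ and some $\alpha>0$, then $\lambda\le\alpha$.*

**PROOF.** Write $K=K(\theta_0,\theta)$. The field $(e^{-\alpha K}-e^{-\alpha T})_+(\theta-\theta_0)$ is Lipschitz with compact support, so its divergence has integral zero. That is,

$$\alpha\int_{K<T}e^{-\alpha K}|\theta-\theta_0|_\theta^2\,d\theta=d\int(e^{-\alpha K}-e^{-\alpha T})_+\,d\theta.$$

For $u=(e^{-\alpha K/2}-e^{-\alpha T/2})_+$ it follows that

$$4\int\nabla u'V\nabla u\,d\theta=\alpha^2\int_{K<T}e^{-\alpha K}|\theta-\theta_0|_\theta^2\,d\theta\le\alpha d\int e^{-\alpha K}d\theta.$$

As $T\to\infty$, $\int u^2d\theta$ tends to $\int e^{-\alpha K}d\theta$. ∎

From now on $c$ and $C$ denote positive constants, not always the same, which depend only on $d$ unless the contrary is said.

An invertible affine change of the observations leaves unchanged the loss, $K$, $\lambda$ and the divergence of a vector field. To *standardize* a family at $\theta_0$ is to make such a change, so that $P_{\theta_0}$ has mean $0$ and covariance $I$, and then to take $P_{\theta_0}$ for $\nu$. In a standardized family $K(0,\theta)=\Lambda(\eta)\ge0$.

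We use the following known fact [13, theorem 5 of the arXiv version]. There are positive $a$ and $A$, depending only on $d$, such that every log-concave density with mean $0$ and covariance $I$ satisfies

$$(2.2)\qquad f(x)\le Ae^{-a|x|}\ \text{ for all }x,\qquad f(x)\ge1/A\ \text{ for }|x|\le a.$$

In particular, the density $p_\theta$ of any member of a log-concave family satisfies

$$(2.3)\qquad p_\theta(x)\le A\,(\det V(\theta))^{-1/2}.$$

We also need an elementary estimate. Let $F\ge0$ be smooth and convex on an open convex set, let $t\ge1$, and suppose that $\{F\le t\}$ lies in a ball of radius $Ct$. Then

$$(2.4)\qquad\int_{F\le t}|\nabla F|\le Ct^d,$$

because on each line parallel to an axis the variation of $F$ over $\{F\le t\}$ is at most $2t$.

Estimates of the next kind are familiar from work on the logarithmic Laplace transform in convex geometry [14], [15].

**LEMMA 2.** *There is an $r\in(0,a)$, depending only on $d$, such that the following hold in every standardized log-concave family. Here $K=K(0,\theta)$.*

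(a) *$r|\eta|\le(1+K)/2$.*

(b) *The ball $|\theta|\le4r$ lies in $D$. On it $K\le1$ and $I/2\le V\le2I$, and each derivative of $V$ is bounded in terms of $d$ and its order.*

(c) *$\Lambda(\eta+\xi)\le K+\theta\cdot\xi+1$ whenever $\xi'V\xi\le r^2$.*

(d) *$|\theta|_\theta\le C(1+K)$, and $|v|_\theta\le C(1+K)|v|$ for every vector $v$.*

(e) *$\det V\le Ce^{2K}$.*

(f) *$P_0\{K(X,0)\ge t\}\le Ce^{-ct}$.*

**PROOF.** The lower bound in (2.2) gives $e^{\Lambda(\eta)}\ge ce^{a|\eta|/2}$, and hence (a) for small $r$.

The upper bound in (2.2), together with $\Lambda\ge0$, bounds each derivative of $\Lambda$ on $|\eta|\le a/2$. Since $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=I$, the inverse function theorem gives (b) for small $r$. We may also require $\Lambda(\xi)\le1$ for $|\xi|\le r$. Applied to the family standardized at $\theta$, this is (c).

Let $\xi'V\xi\le r^2$. From (c) for $\pm\xi$ and from $\Lambda\ge0$ we get $|\theta\cdot\xi|\le1+K$, which is the first part of (d). Hence $\Lambda(\eta+\xi)\le2(1+K)$, and (a) at $\eta$ and at $\eta+\xi$ gives $|\xi|\le C(1+K)$. The least eigenvalue of $V$ is thus at least $c(1+K)^{-2}$, which is the second part.

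Statement (e) follows from (2.3) and $p_\theta(0)=f(0)e^{-K}$.

For (f), put $F(x)=K(x,0)=\sup_\eta[\eta\cdot x-\Lambda(\eta)]$ for $x\in D$. This function is convex, has gradient $\eta(x)$, and is at least $r|x|-1$. Consider the shell $t\le F<t+1$, with $t\ge1$. By (2.2) and (2.4), the part of the shell where $|\eta(x)|>\rho$ has probability at most $Ct^d/\rho$. On the remaining part use

$$f(x)=e^{-F(x)}p_x(x)\le Ae^{-t}(\det V(x))^{-1/2}.$$

Since $d\eta=(\det V)^{-1}dx$, the Schwarz inequality bounds the probability of this part by $Ce^{-t}t^{d/2}\rho^{d/2}$. Take $\rho=e^{t/d}$ and sum over shells. ∎

**THEOREM 2.** *In every log-concave family on $\mathbb R^d$, $\lambda\le2d/(d+1)$. Consequently every estimate based on $n$ observations has maximum risk at least*

$$(2.5)\qquad\frac{d}{n+2d/(d+1)}.$$

*For each $d$ there is a log-concave family whose minimax risk equals (2.5) for all $n$.*

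**PROOF.** Standardize the family, and let $m(t)$ be the volume of $\{\theta:K(0,\theta)\le t\}$, for $t\ge1$. Separating the points with $|\theta|\le\rho$ from the others, we have

$$m(t)\le C\rho^d+\frac1\rho\int_{K\le t}|\theta|\,d\theta=C\rho^d+\frac1\rho\int_{\Lambda\le t}|\nabla\Lambda|\,\det V\,d\eta.$$

By lemma 2(a), (e) and (2.4), the last integral is at most $Ct^de^{2t}$. The choice $\rho=e^{2t/(d+1)}$ gives

$$(2.6)\qquad m(t)\le Ct^d\,e^{2dt/(d+1)}.$$

Lemma 1 therefore applies with every $\alpha>2d/(d+1)$, and (2.5) follows from theorem 1. Equality is shown in problem 1 below. ∎

**Remarks.** (i) The constants in (2.2) deteriorate with $d$, but only the exponent in (2.6) enters the result. Inequality (2.6) resembles the sharp bound for the volume entropy of a Hilbert geometry [16], which is not used in its proof.

(ii) Multiplying $\Lambda$ by $k$ multiplies $\theta$ and $V$ by $k$, and so divides $\lambda$ by $k$. Hence, if in a regular family $S_k$ has a log-concave density, then $\Delta_n\le2kd/(d+1)$ for all $n$.

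(iii) If $|\theta|_\theta^2$ is a constant $s$, the estimate $\gamma\bar X$ has constant risk $\gamma^2d/n+(1-\gamma)^2s$. At $\gamma=ns/(ns+d)$ this equals $d/(n+d/s)$, so that $\Delta_n\ge d/s$.

*Problem 1.* For $s>0$ let

$$f(x_1,y)=x_1^{\,s-(d+1)/2}\exp\{-|y|^2/(2x_1)\},\qquad x_1>0,\quad y\in\mathbb R^{d-1}.$$

This is one of the families classified by Casalis [17]. With $\eta=(\eta_1,\zeta)$ we have $\Lambda=-s\log(-\eta_1-|\zeta|^2/2)+\text{constant}$. The first coordinate has a gamma law of shape $s$. Given its value $x_1$, the others are normal with mean $x_1\zeta$ and covariance $x_1I$.

The first column of $V$ is therefore $(\theta_1/s)\theta$, whence $|\theta|_\theta^2=s$ and $\Delta_n\ge d/s$. When $s=(d+1)/2$ the family is log-concave, because $|y|^2/x_1$ is convex. In that case $d/s=2d/(d+1)$, and (2.5) is attained.

By remark (ii) it follows that $\Delta_n=\lambda=d/s$ for every $s>0$. The case $d=1$, $s=\frac12$ is the chi-square problem of [1]. Letting $s\to0$ shows that the deficiency has no bound over all regular families.

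*Problem 2.* Let $f$ be the indicator of an open convex cone containing no line. Differentiating $\Lambda(t\eta)=\Lambda(\eta)-d\log t$ gives $\eta\cdot\theta=-d$ and $V\eta=-\theta$. Hence $|\theta|_\theta^2=d$, and $1\le\Delta_n\le2d/(d+1)$.

We show that for a polyhedral cone, symmetric or not, $n\bar X/(n+1)$ is exactly minimax. Constants may here depend on the cone and on $\theta_0$. Dividing the cone into simplicial cones, with edges $v_{j1},\dots,v_{jd}$, gives the finite sum

$$e^{\Lambda(\eta)}=\sum_jc_j\prod_i|\eta\cdot v_{ji}|^{-1}.$$

Inequality (2.3) near the vertex gives $\det V\le Ce^{2\Lambda}$. Since $\theta_0$ is interior to the cone, $K(\theta_0,\theta)\ge\Lambda+c|\eta|-C$. For $1<\alpha<2$ we obtain

$$\int e^{-\alpha K}d\theta\le C\sum_j\int_{\mathbb R^d}e^{-c|\eta|}\prod_i|\eta\cdot v_{ji}|^{-(2-\alpha)}d\eta<\infty.$$

Lemma 1 gives $\lambda\le1$, and so $\Delta_n=1$.

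## 3. Estimates which improve on the sample mean

All families in this section are log-concave. We first turn $\lambda$ into a vector field.

**LEMMA 3.** *There is a smooth vector field $b$ on $D$ with*

$$(3.1)\qquad2\operatorname{div}b-|b|_\theta^2=d\lambda.$$

*When the family is standardized at any point, $b$ and its derivatives up to the third order are bounded by $C$ on $|\theta|\le r$. In particular $|b(\theta)|_\theta\le C$ throughout $D$.*

**PROOF.** The equation $\operatorname{div}(V\nabla\varphi)=-(d\lambda/4)\varphi$ has a smooth positive solution on $D$, by a standard construction [18, chapter 4]. Exhaust $D$ by smooth relatively compact domains. Their lowest Dirichlet eigenvalues decrease to $d\lambda/4$. Their positive eigenfunctions, normalized at one point, have a locally convergent subsequence by the Harnack and interior Schauder estimates [19, chapters 6 and 8].

Put $b=-2V\nabla\log\varphi$. Differentiation gives (3.1).

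After standardization, lemma 2(b) controls the ellipticity and the coefficients of the equation on $|\theta|\le4r$, and $\lambda\le2$. Harnack's inequality gives $c\le\varphi/\varphi(0)\le C$ on $|\theta|\le2r$. The Schauder estimates then bound the derivatives of $\varphi/\varphi(0)$ on $|\theta|\le r$. ∎

Interchanging the two parameter points in lemma 2(d), we have for all $x,\theta\in D$

$$(3.2)\qquad|v|_\theta\le C\,[1+K(x,\theta)]\,|v|_x.$$

By lemma 2(f), each moment of $K(X,\theta)$ under $P_\theta$ is bounded in terms of $d$ and its order. The same holds for $K(\bar X,\theta)$, since $K$ is convex in its first argument.

The connection between second order minimax risk and a principal eigenvalue is due to Levit [6]. Here it holds over the whole parameter space, uniformly in the family.

**THEOREM 3.** *In every log-concave family, $\lambda-C/n\le\Delta_n\le\lambda$, where $C$ depends only on $d$.*

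**PROOF.** Consider the estimate $\bar X-b(\bar X)/n$, and standardize at the true parameter. The risk is

$$\frac dn-\frac2nE[\bar X\cdot b(\bar X)]+\frac1{n^2}E|b(\bar X)|^2.$$

Let $b_2$ be the quadratic Taylor polynomial of $b$ at $0$. Then

$$|b(x)-b_2(x)|\le C|x|^3[1+K(x,0)],\qquad x\in D.$$

For $|x|\le r$ this is Taylor's theorem, and for $|x|>r$ it follows from (3.2).

The vector $\bar X$ has mean $0$ and covariance $I/n$. By (2.2), its mixed third moments are $O(n^{-2})$ and $E|\bar X|^p=O(n^{-p/2})$. Hence

$$E[\bar X\cdot b(\bar X)]=n^{-1}\operatorname{div}b(0)+O(n^{-2}),\qquad E|b(\bar X)|^2=|b(0)|^2+O(n^{-1}),$$

with constants depending only on $d$. By (3.1) the risk is at most

$$d/n-d\lambda/n^2+C/n^3\le d/(n+\lambda)+C/n^3.$$

Taking reciprocals gives the lower bound for $\Delta_n$. The upper bound is theorem 1. ∎

Theorem 3 says nothing about small samples, to which we now turn. For an estimate with bias $\beta$, whose Jacobian matrix is $J$, the Cramér-Rao bound on the risk is

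$$(3.3)\qquad C_\beta(\theta)=|\beta|_\theta^2+n^{-1}\operatorname{tr}[V^{-1}(I+J)V(I+J)'].$$

The method of [1] excludes competitors by excluding solutions of an inequality for $C_\beta$. The obstacle to a converse is that a solution need not be the bias of any estimate.

**THEOREM 4.** *For a log-concave family and any $n\ge1$, the following are equivalent.*

(i) *$\bar X$ is not minimax among estimates based on $n$ observations.*

(ii) *$\lambda>0$.*

(iii) *Some continuously differentiable $\beta$ satisfies $\sup_\theta C_\beta(\theta)<d/n$.*

(iv) *Some locally Lipschitz vector field $b$ on $D$ satisfies $\operatorname{ess\,inf}\operatorname{div}b>0$ and $\sup_\theta|b(\theta)|_\theta<\infty$.*

(v) *Some locally Lipschitz vector field $b$ on $D$ satisfies $\operatorname{ess\,inf}\operatorname{div}b>0$ and*

$$\inf_{x\in D}\ \frac{f(x+b(x))\,f(x-b(x))}{f(x)^2}>0.$$

**COROLLARY 1.** *In a log-concave family, $\bar X$ is minimax either for every sample size or for none.*

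**COROLLARY 2.** *Let $f$ and $g$ generate log-concave families, and let $g$ lie between two positive multiples of $f^p$ for some $p>0$. Then $\bar X$ is minimax in both families or in neither.*

The corollaries are immediate from (ii) and (v).

To prove the theorem we shall imitate the divergence of $b$ by that of a true bias function, one small piece at a time. In a standardized family let $B$ be the ball $|x|<r$, and write $K=K(0,\theta)$. For a continuous function $g$ from the closure of $B$ to $\mathbb R^d$, put

$$G_g(\theta)=\int_B(x-\theta)'V^{-1}g(x)\,e^{\eta\cdot x-K}dx,\qquad w(\theta)=(1+K)^3\int_Be^{\eta\cdot x-K}dx.$$

Lemma 2(d) gives

$$(3.4)\qquad|G_g|\le C\,(\sup|g|)\,\frac{w}{1+K}.$$

The first half of the next proof follows the duality argument used for approximation theorems of Runge's type [20].

**LEMMA 4.** *Given $L$ and $\varepsilon>0$, there is an $M=M(d,L,\varepsilon)$ with the following property. Let $\psi$ be a function on $\mathbb R^d$ which vanishes outside $B$, has Lipschitz constant at most $L$, and has integral zero. Then in every standardized log-concave family there is a $g$ with $|g|\le M$ and*

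$$(3.5)\qquad|G_g(\theta)-\psi(\theta)|\le\varepsilon\,w(\theta)\qquad\text{for all }\theta\in D.$$

**PROOF.** We first fix the family and $\psi$, and seek $g$ without regard to $M$. By (3.4) the functions $G_g/w$ form a linear subspace of $C_0(D)$, the space of continuous functions vanishing at infinity. The function $\psi/w$ also lies in $C_0(D)$. By the Hahn-Banach and Riesz theorems, it is enough to show that a finite signed measure $\sigma$ on $D$ which annihilates every $G_g/w$ annihilates $\psi/w$.

Put $d\mu=d\sigma/w$. By the definition of $w$, the Laplace transform

$$\int(1+K)^2e^{\eta\cdot x-K}\,d|\mu|$$

is integrable in $x$ over $B$. The set where it is finite is convex, so it is finite throughout $B$. By lemma 2(d), the function

$$x\mapsto\int V^{-1}(x-\theta)\,e^{\eta\cdot x-K}\,d\mu$$

is therefore analytic for complex $x$ with real part in $B$. By Fubini's theorem its integral over $B$ against every $g$ is zero. It thus vanishes on $B$, and hence for all purely imaginary $x$. This says that

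$$(3.6)\qquad\int V^{-1}(\nabla_\eta\chi-\theta\chi)\,e^{-K}\,d\mu=0$$

for $\chi=e^{i\xi\cdot\eta}$. By Fourier inversion (3.6) holds for every smooth $\chi$ of compact support.

Take $\chi=e^Ku$, where $u$ is smooth with compact support in $D$. Since $\nabla_\eta K=\theta$ and $V^{-1}\nabla_\eta=\nabla_\theta$, equation (3.6) becomes $\int\nabla_\theta u\,d\mu=0$. As $D$ is connected, $\mu$ is a constant multiple of Lebesgue measure. Therefore $\int(\psi/w)\,d\sigma=\int\psi\,d\mu=0$, as required.

It remains to prove uniformity. Suppose that for each $k$ there are a standardized density $f_k$ and a function $\psi_k$ as in the statement, for which no $g$ with $|g|\le k$ satisfies (3.5). Along a subsequence, $\psi_k\to\psi$ uniformly and the laws with densities $f_k$ converge weakly. By (2.2) the limit has mean $0$ and covariance $I$, and it has a log-concave density [13]. Choose a $g$ which satisfies (3.5) for the limit family and $\psi$, with $\varepsilon/2$ in place of $\varepsilon$.

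For large $k$ this $g$ violates (3.5) in the $k$th family at some point $\theta_k$. Let $\eta_k$, $K_k$ and $V_k$ be the quantities belonging to that point. The numbers $K_k$ are bounded, by (3.4) and because $\psi_k$ vanishes where $K>1$. By lemma 2(a), (d) and (e), the sequences $\eta_k$, $V_k^{-1}$, $V_k$ and $\theta_k$ are then bounded.

Pass to a subsequence with $\eta_k\to\eta$. By lemma 2(c) the cumulant functions $\Lambda_k$ are uniformly bounded on a fixed neighborhood of $\eta$. Weak convergence and uniform integrability now show that $\eta$ lies in the natural parameter space of the limit family, and that $K_k$, $\theta_k$, $V_k$ converge to the corresponding $K$, $\theta$, $V$. In the limit $|G_g(\theta)-\psi(\theta)|\ge\varepsilon w(\theta)$. Since $w(\theta)>0$, this contradicts the choice of $g$. ∎

**PROOF OF THEOREM 4.** Theorem 1 shows that (i) implies (ii).

The trace in (3.3) is nonnegative and equals

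$$d+2\operatorname{div}\beta+\operatorname{tr}(V^{-1}JVJ'),$$

where the last term is also nonnegative. If (ii) holds, take $\beta=-\tau b$, with $b$ from lemma 3. Then $C_\beta\le d/n-\tau d\lambda/n+C\tau^2$, which gives (iii) for small $\tau>0$. If (iii) holds, then $b=-\beta$ satisfies (iv).

If (iv) holds, with $\operatorname{div}b\ge\varepsilon$ and $|b|_\theta\le M$, then

$$\varepsilon\int u^2\le-2\int u\,b\cdot\nabla u\le2M\Big(\int u^2\Big)^{1/2}\Big(\int\nabla u'V\nabla u\Big)^{1/2},$$

which gives (ii).

The ratio $f(x+v)f(x-v)/f(x)^2$ is unchanged when $f$ is replaced by $p_x$. By (2.2) it is at least $A^{-4}$ when $|v|_x\le a$, and it never exceeds $A^4e^{-2a|v|_x}$. Since $b$ may be multiplied by a small positive constant, (iv) and (v) are equivalent.

It remains to deduce (i) from (ii). The sum $S_n$ is sufficient, and its laws form a log-concave family [21] whose constant (1.2) is $\lambda/n$. We may therefore suppose $n=1$.

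*A partition of unity.* By the ellipsoid of radius $\rho$ about $\theta_0$ we mean the set $|\theta-\theta_0|_{\theta_0}<\rho$. By lemma 2(b), if two ellipsoids of radius at most $r$ meet, the norms at their centers differ by a factor of at most $2$. Choose a maximal set of points $\theta_j$ whose ellipsoids of radius $r/8$ are disjoint. The ellipsoids of radius $r/2$ about these points then cover $D$. Let $B_j$ be the ellipsoid of radius $r$ about $\theta_j$. Comparison of volumes shows that each $B_j$ meets at most $C$ others.

Take a fixed smooth radial cutoff function, equal to $1$ on $|x|\le r/2$ and with compact support in $B$. Transport it to each $B_j$, and divide by the sum of the resulting functions. This gives a partition of unity $\chi_j$ whose first two derivatives are bounded by $C$ in coordinates standardized at $\theta_j$.

With $b$ from lemma 3, put $\psi_j=\operatorname{div}(\chi_jb)$. In those coordinates $\psi_j$ satisfies the hypotheses of lemma 4 with $L=C$. Moreover

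$$\sum_j\psi_j=\operatorname{div}b\ge d\lambda/2.$$

*The estimate.* Fix $\varepsilon>0$. Standardize at $\theta_j$, and let $f_j$ and $w_j$ be the resulting density and weight. Let $g_j$ be given by lemma 4 for $\psi_j$. Define a vector field $h_j$ to be $g_j/f_j$ on $B_j$ and zero elsewhere. Return to the original coordinates and put $h=\sum_jh_j$.

By (2.2) and the bounded overlap, $\sum_j|h_j(x)|_x\le CM$. Hence (3.2) gives

$$(3.7)\qquad E_\theta|h(X)|_\theta^2\le CM^2,$$

and it also permits the termwise integration below. By construction $E_\theta[(X-\theta)'V^{-1}h_j(X)]=G_{g_j}(\theta)$, so

$$(3.8)\qquad E_\theta[(X-\theta)'V^{-1}h(X)]\ge\frac{d\lambda}2-\varepsilon\sum_jw_j(\theta).$$

*The sum of the errors.* In coordinates standardized at $\theta_j$, lemma 2(a) gives for $x\in B_j$

$$K(x,\theta)=K(0,\theta)+K(x,0)-\eta\cdot x\ge\tfrac12[K(0,\theta)-1].$$

Thus $1+K(\theta_j,\theta)\le2[1+K(x,\theta)]$ on $B_j$. Since $f_j\ge1/A$ there,

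$$\sum_jw_j(\theta)\le8A\sum_jE_\theta\big\{[1+K(X,\theta)]^3;\ X\in B_j\big\}\le C,$$

by the bounded overlap and lemma 2(f).

We may therefore choose $\varepsilon$ so that the right side of (3.8) is at least $d\lambda/4$ for all $\theta$. By (3.7), the estimate $X-\tau h(X)$ then has risk at most

$$d-\tau d\lambda/2+CM^2\tau^2$$

for all $\theta$. For small $\tau>0$ this constant is less than $d$, which proves (i). ∎

*Problem 3.* Let $f$ be the indicator of an open convex set $D$ containing no line. Then, for every $n$, the sample mean is minimax if and only if $D$ is bounded.

For bounded $D$, lemma 1 applies with every $\alpha>0$. If $D$ is unbounded, there is a vector $e\ne0$ with $D+te\subset D$ for all $t\ge0$. The function $\ell(x)=\sup\{t:x-te\in D\}$ is finite and concave, and $\ell(x+te)=\ell(x)+t$. The field $b=\ell e/2$ has divergence $\frac12$, and $x\pm b(x)\in D$. Thus (v) holds.

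The improvement may have to be nonlinear. Take $D=\{x_1>0,\ x_2>0,\ x_1+x_2>1\}$, and suppose that an affine function of $\bar X$ has bounded risk. Its bias $\beta$ is affine and $|\beta|_\theta$ is bounded. By lemma 2(b), $\theta\pm\tau\beta(\theta)\in D$ for some fixed $\tau>0$. Hence $\beta$ is parallel to each side of $D$ along that side, and so along the whole line containing it. The three lines meet in three noncollinear points, at which $\beta$ must vanish, and so $\beta\equiv0$. In this family $\bar X$ is the only affine function of $\bar X$ with bounded risk, and yet it is not minimax.

## 4. Extension to sequential procedures

Hodges and Lehmann found that in each of their problems a sample of fixed size remains minimax among sequential procedures whose sample size $N$ satisfies

$$(4.1)\qquad E_\theta N\le n\qquad\text{for all }\theta\in D.$$

We now show that this is very nearly true in every log-concave family. The procedures may be randomized, and $N$ need not be bounded.

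**THEOREM 5.** *In a regular family, every sequential procedure satisfying (4.1) has maximum risk at least $d/(n+\lambda)$.*

**PROOF.** Repeat the proof of theorem 1 with $Z=S_N-N\theta+V\nabla\log\pi(\theta)$. The stopping rule cancels from the posterior density, which is proportional to $\pi(\theta)\exp\{\eta\cdot S_N-N\Lambda(\eta)\}$. Hence (2.1) still holds. Since $E_\theta N<\infty$, Wald's first and second identities [22] give

$$E_\theta(S_N-N\theta)=0,\qquad E_\theta|S_N-N\theta|_\theta^2=d\,E_\theta N\le nd.$$

Thus $E|Z|_\theta^2\le nd+4\int\nabla u'V\nabla u\,d\theta$, and the proof ends as before. ∎

Write $d/(n+\Delta_n^*)$ for the minimax risk under (4.1). Theorems 2, 3 and 5 give, in every log-concave family,

$$\lambda-\frac Cn\le\Delta_n\le\Delta_n^*\le\lambda\le\frac{2d}{d+1}.$$

Shrinkage and sequential sampling together therefore save less than two observations, whatever the dimension. Sequential sampling adds at most $C/n$ of an observation to the saving available with a fixed sample, where $C$ depends on $d$. It adds nothing in problem 1 or for the polyhedral cones of problem 2, since there $\Delta_n=\lambda$. Finally, by theorem 4, if the sample mean of a log-concave family is minimax for one fixed sample size, then for every $n$ it is minimax among all procedures satisfying (4.1).
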